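\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\op}[1]{\mathbf{#1}}
\newcommand{\ltwo}{\ell_{2+}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Cholesky pivots, and the communication cost of\\ linear quadratic regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many real numbers must cross each link of a transportation
tree with unit delays, in each time step, if the linear quadratic regulator is
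to be implemented exactly with continuous messages. The answer is one plus the
displacement rank of a pivot in the Cholesky factorisation of a matrix of shift
operators, and we evaluate it for all orientations and diagonal weights. Without
input penalties it is the number of terms in a diagonal entry of a suitably
ordered Cholesky factor, and a single forbidden pattern decides whether a
sparsity preserving spectral factor, or a nearest neighbour control law, exists.
With a penalty on every input, however small, it takes the largest possible
value on every path, and for almost all penalties on every tree.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the diagonal entries of a Cholesky factor, and what they say
about optimal control. Adlercreutz and Pates \cite{AP} showed that the matrices
of shift operators in Linear Quadratic Regulator (LQR) problems for
transportation on a tree have sparse Cholesky factors. The diagonal entry for a
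link $e$ is a finite sum
\begin{equation}\label{eq:diag}
\op{L}_{ee}=\alpha_0+\alpha_1\q^*\q+\alpha_2(\q^*)^2\q^2+\cdots,
\end{equation}
where $\q$ is the forward shift. For some networks only the first term is
present, and for others there are more. We ask what the number of terms
measures. It turns out to be the number of messages that optimal control
requires on that link.

Efficient implementations of these control laws are known. Heyden, Pates and
Rantzer \cite{HPR18,HPR21} showed that on a directed line the optimal inputs can
be computed by sweeping through the graph. In \cite{AP} the optimal feedback
$u=Kx$ is written as $K_1u=K_2x$ with sparse $K_1$ and $K_2$. Examples there
show that reversing links can make the law denser, and one network with four
links is proved to have no triangular, sparsity preserving spectral factor.
Hansson and L\"ofberg \cite{HL} have since found a closed formula for the
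Riccati solution on every oriented tree, for unit storage weights and no input
penalty, together with a different sparse factorisation of $K$. Their formula
does not cover input penalties, which they show numerically can remove zeros.
These works construct particular implementations. They do not determine how much
communication every implementation needs.

It is well known that such questions reduce to ranks. The idea goes back at
least to Abelson \cite{Ab}, is used for controller design in \cite{ANLO}, and on
a tree underlies the quasi-separable representations of \cite{GCD}. The
difficulty is to find the ranks, since $K$ is defined through a Riccati
equation. Massei and Saluzzi \cite{MS} give upper bounds on the off-diagonal
singular values of continuous time Riccati solutions. We obtain exact ranks, by
relating them to the displacement rank \cite{KKM} of the Cholesky pivots.

To illustrate, consider seven storage facilities connected as
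\[
1\xrightarrow{\,u_1\,}2\xrightarrow{\,u_2\,}3\xrightarrow{\,u_3\,}4
\xleftarrow{\,u_4\,}5\xleftarrow{\,u_5\,}6\xleftarrow{\,u_6\,}7,
\]
with unit storage weights, discount factor $\tfrac12$ and no input penalty. If
$x_v$ is the stock available at facility $v$, the first three optimal inputs are
\[
u_1=x_1-\tfrac{1}{22}\textstyle\sum_{v=1}^7x_v,\qquad
u_2=x_2-\tfrac{1}{10}\sum_{v=2}^6x_v,\qquad
u_3=x_3-\tfrac14\sum_{v=3}^5x_v .
\]
They depend on three independent sums of $x_4,\ldots,x_7$, so three numbers must
pass from facility 4 to facility 3. The Cholesky algorithm, started from the
left, gives
\[
\op{L}_{33}^2=\tfrac32-\tfrac13\q^*\q-\tfrac{2}{21}(\q^*)^2\q^2,
\]
and both this operator and its square root have three terms.

Our main contribution is a rank formula that explains this agreement. It holds
for every positive definite matrix of first order shift operators in which a
single index separates two groups of indices, and it needs neither a closed form
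solution nor generic data. It is proved in Section~\ref{sec:results}. In
Section~\ref{sec:control} we apply it to transportation on trees with unit
delays and diagonal weights. We obtain matching upper and lower bounds on the
number of continuous messages needed for exact optimality
(Section~\ref{sec:cost}), and evaluate them with any set of penalised inputs
(Section~\ref{sec:formula}). For networks without input penalties we then
identify this number with the number of terms in \eqref{eq:diag}
(Section~\ref{sec:terms}), and classify the orientations that admit a sparsity
preserving spectral factor (Section~\ref{sec:spec}).

\section*{Notation}

\subsection*{Basic notation}
$\ltwo^m$ is the space of square-summable sequences $z=(z[0],z[1],\ldots)$ in
$\R^m$, and $\hat z(s)=\sum_kz[k]s^k$. The \emph{disc} is
$\{s\in\mathbb{C}:|s|<1\}$. Operators are bounded and written in boldface, and
$\op{X}\succ0$ means that $\op{X}\succeq\epsilon\op{I}$ for some $\epsilon>0$.
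Index sets used as subscripts select submatrices, and $\cI+e$ abbreviates
$\cI\cup\{e\}$. For $\lambda\in(-1,1)$ we put
$\op{E}_\lambda c=(c,\lambda c,\lambda^2c,\ldots)$, so that
$\op{E}_\lambda^*z=\hat z(\lambda)$.

\subsection*{Shift operators}
As in \cite{AP}, $\q z=(z[1],z[2],\ldots)$ and $\q^*z=(0,z[0],z[1],\ldots)$, so
$\q\q^*=\op{1}$. The polynomials in $\q$ are denoted by $\R[\q]$. An operator is
\emph{Toeplitz} if $\q\op{X}\q^*=\op{X}$, and its \emph{displacement rank} is
the rank of $\op{X}-\q\op{X}\q^*$.

For a real monic polynomial $p$ with all its roots in the disc, let
$\cK(p)=\ker p(\q)\subset\ltwo$. We use the following standard facts. The space
$\cK(p)$ has dimension $\deg p$ and is invariant under $\q$, which has spectral
radius less than one on it. Its orthogonal complement is $p(\q^*)\ltwo$, and
consists of those $g\in\ltwo$ for which $\hat g/p$ is analytic in the disc.

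\section{Results}\label{sec:results}

Throughout this section we consider an $m\times m$ matrix of operators
\begin{equation}\label{eq:N}
\op{N}=N_0+N_1\q^*+N_1^\top\q\succ0,\qquad N_0=N_0^\top,\ N_1\in\R^{m\times m}.
\end{equation}
This covers every invertible $\op{M}^*\op{M}$ with $\op{M}=M_0+M_1\q^*$. The
symbol of $\op{N}$ is $N(s)=N_0+N_1s+N_1^\top s^{-1}$, and $\op{N}\succ0$ is
equivalent to $N(s)$ being positive definite for $|s|=1$. The rank formula is
given in Section~\ref{sec:rank}. The properties of pivots that it relies on are
established in Section~\ref{sec:comp}.

\subsection{A rank formula for matrices of shift operators}\label{sec:rank}

\begin{definition}
Fix an index $e$. For a set of indices $\cI$ not containing $e$, the
\emph{pivot} is
\[
\op{S}_\cI=\op{N}_{ee}-\op{N}_{e\cI}\op{N}_{\cI\cI}^{-1}\op{N}_{\cI e},
\]
and $\delta(\cI)$ is its displacement rank. In particular $\delta(\emptyset)=0$.
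\end{definition}

If the Cholesky algorithm eliminates exactly the indices in $\cI$ before $e$,
then $\op{L}_{ee}=\sqrt{\op{S}_\cI}$. The next theorem shows that when $e$
separates two groups of indices, the coupling between them is determined by two
integers, each of which can be computed without looking at the other group.

\begin{theorem}\label{thm:rank}
Let $\op{N}$ be as in \eqref{eq:N}, and suppose that its indices are partitioned
into $\cA$, $\{e\}$ and $\cB$ with $\op{N}_{\cA\cB}=\op{0}$. Then for all
$\lambda,\mu\in(-1,1)$,
\[
\rank\big(\op{E}_\lambda^*\op{N}^{-1}\op{E}_\mu\big)_{\cA+e,\,\cB+e}
=1+\min\{\delta(\cA),\delta(\cB)\}.
\]
\end{theorem}

\begin{remark}
When $N_1=0$ both displacement ranks vanish, and we recover the rank one
structure familiar from inverses of tridiagonal matrices \cite{As}. The LQR gain
will correspond to $\lambda=0$, with $\mu^2$ the discount factor.
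\end{remark}

\begin{proof}
For $\cI\not\ni e$ define $\op{G}_{\cI,\lambda}:\ltwo\to\R^{\cI+e}$ by
\begin{equation}\label{eq:G}
\op{G}_{\cI,\lambda}\,g=\begin{bmatrix}-\hat z(\lambda)\\ \hat g(\lambda)\end{bmatrix},
\qquad z=\op{N}_{\cI\cI}^{-1}\op{N}_{\cI e}\,g .
\end{equation}
Lemma~\ref{lem:pivot} in Section~\ref{sec:comp} provides a real monic polynomial
$p_\cI$ of degree $\delta(\cI)$, with roots in the disc, such that:
\begin{enumerate}
\item[F1] $\ker\op{G}_{\cI,\lambda}=\cK\big((s-\lambda)p_\cI\big)^\perp$.
\item[F2] $\op{S}_\cI-\q^n\op{S}_\cI(\q^*)^n$ converges in norm to a
self-adjoint operator $\op{Z}_\cI$ with range in $\cK(p_\cI)$.
\end{enumerate}
Since $\op{N}_{\cA\cB}=\op{0}$, the pivot obtained by eliminating both groups is
$\op{S}=\op{S}_\cA+\op{S}_\cB-\op{N}_{ee}\succ0$, and block inversion gives
\begin{equation}\label{eq:block}
\big(\op{E}_\lambda^*\op{N}^{-1}\op{E}_\mu\big)_{\cA+e,\,\cB+e}
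=\op{G}_{\cA,\lambda}\,\op{S}^{-1}\,\op{G}_{\cB,\mu}^*.
\end{equation}
As $\op{N}_{ee}$ is Toeplitz, F2 shows that
\[
\op{S}=\op{S}_\infty+\op{Z}_\cA+\op{Z}_\cB,\qquad
\op{S}_\infty=\lim_{n\to\infty}\q^n\op{S}(\q^*)^n .
\]
The limit $\op{S}_\infty$ is Toeplitz, and $\op{S}_\infty\succ0$ because
$\q\q^*=\op{1}$.

After transposing if necessary, we may assume that $\delta(\cB)\le\delta(\cA)$.
Put $a=(s-\lambda)p_\cA$ and $b=(s-\mu)p_\cB$. By F1 the range of
$\op{G}_{\cB,\mu}^*$ is $\cK(b)$, which has dimension $1+\delta(\cB)$. In view
of \eqref{eq:block}, it remains to prove that
$\op{G}_{\cA,\lambda}\op{S}^{-1}$ is injective on $\cK(b)$.

Suppose then that $\op{S}g\in\cK(b)$ and $\op{G}_{\cA,\lambda}g=0$. By F1,
$g\perp\cK(a)$. The range of the self-adjoint operator $\op{Z}_\cA$ lies in
$\cK(p_\cA)\subset\cK(a)$, so $\op{Z}_\cA g=0$. The range of $\op{Z}_\cB$ lies
in $\cK(p_\cB)\subset\cK(b)$, and therefore
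\[
\op{S}_\infty g=\op{S}g-\op{Z}_\cB g\in\cK(b).
\]
Since $\deg b\le\deg a$, Lemma~\ref{lem:toeplitz} in the appendix gives $g=0$.
\end{proof}

\subsection{Computing displacement ranks}\label{sec:comp}

The following lemma supplies F1 and F2. It also reduces the computation of
$\delta(\cI)$ to counting the poles of the rational vector
\[
\psi(s)=N_{\cI\cI}(s)^{-1}N_{\cI e}(s).
\]

\begin{lemma}\label{lem:pivot}
Let $p_\cI$ be the monic polynomial of least degree for which $p_\cI\psi$ has no
poles in the disc. Then $\delta(\cI)=\deg p_\cI$, and F1 and F2 hold.
\end{lemma}

\begin{proof}
Write $p=p_\cI$. It is real because $\psi$ has real coefficients. Note also that
$\psi$ has no poles on the unit circle, where $N_{\cI\cI}(s)$ is positive
definite.

We begin with F1. For $z$ and $g$ square-summable, the equation
$\op{N}_{\cI\cI}z=\op{N}_{\cI e}g$ says that the coefficients of the
non-negative powers of $s$ in $N_{\cI\cI}\hat z-N_{\cI e}\hat g$ vanish. The
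only negative power that can occur is $s^{-1}$. The equation is therefore
equivalent to
\begin{equation}\label{eq:const}
sN_{\cI\cI}(s)\hat z(s)-sN_{\cI e}(s)\hat g(s)=\text{constant}.
\end{equation}
Suppose that $\hat z(\lambda)=0$ and $\hat g(\lambda)=0$. Since $sN(s)$ is a
polynomial, the constant is zero, so $\hat z=\psi\hat g$. Thus both
$\hat g/(s-\lambda)$ and $\psi\hat g/(s-\lambda)$ are analytic in the disc, and
hence so is $\hat g/((s-\lambda)p)$. Conversely suppose that
$\hat g=(s-\lambda)p\,\hat g_1$ with $g_1\in\ltwo$. As $p\psi$ has no poles in
the closed disc, $\hat z=(s-\lambda)p\psi\hat g_1$ defines a square-summable
sequence. It satisfies \eqref{eq:const}, so it is the $z$ in \eqref{eq:G}, and
$\hat z(\lambda)=0$. This proves F1.

Next let $\op{D}=\op{S}_\cI-\q\op{S}_\cI\q^*$. We have
\[
\langle g,\op{S}_\cI g\rangle=\min_z
\left\langle\begin{bmatrix}-z\\g\end{bmatrix},
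\op{N}_{\cI+e,\,\cI+e}\begin{bmatrix}-z\\g\end{bmatrix}\right\rangle,
\]
and the unique minimiser is the $z$ in \eqref{eq:G}. Since $\op{N}$ is Toeplitz,
the same value is obtained if we replace $g$ by $\q^*g$ and add the constraint
$z[0]=0$. Hence $\langle g,\op{D}g\rangle\ge0$, with equality exactly when the
unconstrained minimiser for $\q^*g$ has $z[0]=0$. This is the condition
$\op{G}_{\cI,0}\q^*g=0$, which by F1 is equivalent to $g\perp\cK(p)$. So
$\op{D}$ is positive semi-definite with kernel $\cK(p)^\perp$. Its range is
therefore $\cK(p)$, and $\delta(\cI)=\deg p$. Finally
\[
\op{S}_\cI-\q^n\op{S}_\cI(\q^*)^n=\sum_{k=0}^{n-1}\q^k\op{D}(\q^*)^k .
\]
The terms are self-adjoint, have range in $\cK(p)$, and decay geometrically in
norm. This proves F2.
\end{proof}

\section{Application in control}\label{sec:control}

We now turn to the transportation problem of \cite{AP}, extended to allow
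arbitrary diagonal weights on both the storage levels and the inputs.

\subsection{The communication cost of the optimal control law}\label{sec:cost}

\subsubsection{Problem setup}
Let $\cG$ be a tree with arbitrarily oriented edges. Its vertices are called
\emph{facilities} and its edges \emph{links}. Let $T_{vf}=1$ if link $f$ leaves
facility $v$, let $H_{vf}=1$ if $f$ enters $v$, and let the other entries of $T$
and $H$ be zero. For the rest of the paper $r\in(0,1)$, and $Q\succ0$ and
$R\succeq0$ are diagonal matrices. The problem is
\begin{equation}\label{eq:lqr}
\begin{aligned}
\min_{u}\quad&\sum_{k=0}^\infty r^{2k}\big(y[k]^\top Qy[k]+u[k]^\top Ru[k]\big)\\
\text{s.t.}\quad&y[k]=x[k]-Tu[k],\qquad x[k+1]=y[k]+Hu[k],
\end{aligned}
\end{equation}
over inputs for which $(r^ku[k])_k$ is square-summable. Here $x_v[k]$ is the
amount stored at $v$ plus the amount that is just arriving, and $y_v[k]$ is what
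remains after shipping. The models in \cite{AP,HL} keep the two parts of $x_v$
as separate states, but only their sum affects the optimal input. Their cost
corresponds to $Q=I$ and $R=0$.

Removing a link $e$ splits $\cG$ into two \emph{sides}. We write $\cA$ and $\cB$
for their sets of links, and $\cV_\cA$ and $\cV_\cB$ for their sets of
facilities. An ordering of the links is \emph{leaf first} if each link is a leaf
edge of the tree formed by itself and the later links. These are the orderings
used by the Cholesky algorithm in \cite{AP}.

\subsubsection{Least squares reformulation}
We change variables as in \cite{AP}. With $z[k]=r^k\sum_{j\le k}u[j]$, the
sequences $(r^ku[k])_k$ and $(r^ky[k])_k$ are $(1-r\q^*)z$ and
$\op{E}_rx[0]+(rH\q^*-T)z$. Thus \eqref{eq:lqr} is a least squares problem over
square-summable $z$. Its normal equations are $\op{N}z=\op{E}_rJx[0]$, where
\[
\op{N}=\op{M}^*\op{M},\qquad
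\op{M}=\begin{bmatrix}Q^{1/2}(rH\q^*-T)\\R^{1/2}(1-r\q^*)\end{bmatrix},\qquad
J=(T-r^2H)^\top Q .
\]
Since $\cG$ is a tree, $rsH-T$ has full column rank for $s\ne0$, so $\op{N}$
satisfies \eqref{eq:N}. For distinct links, $\op{N}_{ff'}\neq\op{0}$ exactly
when $f$ and $f'$ share a facility. In particular $\op{N}_{\cA\cB}=\op{0}$. As
$u[0]=z[0]$, the optimal feedback is $u[k]=Kx[k]$ with
\begin{equation}\label{eq:K}
K=\op{E}_0^*\op{N}^{-1}\op{E}_rJ .
\end{equation}

\subsubsection{Protocols}

\begin{definition}\label{def:protocol}
Suppose that facility $v$ measures $x_v[k]$ in step $k$. A \emph{protocol} is a
fixed schedule of messages along the links, finitely many per step. Each message
is one real number. It is determined by what its sender has measured and
received so far, and depends continuously on $x[0],\ldots,x[k]$. For every
sequence $x[0],x[1],\ldots$ and every link $f$, both ends of $f$ must be able to
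determine $(Kx[k])_f$ at the end of step $k$.
\end{definition}

Protocols may be nonlinear, interactive and have memory. All sequences $x$ are
allowed because any of them can be produced by disturbances to the storage
levels. The next theorem shows that the cost of a link is
\[
\beta(e)=1+\min\{\delta(\cA),\delta(\cB)\},
\]
and that there is no trade-off between links.

\begin{theorem}\label{thm:comm}
For problem \eqref{eq:lqr} the following hold.
\begin{enumerate}[(i)]
\item During its first $t$ steps, every protocol sends at least $t\beta(e)$
messages in each direction across each link $e$.
\item There is a linear, memoryless protocol that sends exactly $\beta(e)$
messages per step in each direction across every link $e$.
\item The least displacement rank of the pivot of $e$, over all leaf first
orderings, is $\beta(e)-1$.
\end{enumerate}
\end{theorem}

\begin{remark}
If only the shipping end of a link has to know its input, the cost falls by at
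most one message per step, since that end could forward the value.
\end{remark}

\begin{proof}
We have $J_{\cA,\cV_\cB}=0$, and the square matrix $J_{\cB+e,\cV_\cB}$ is
invertible. Indeed, row $e$ forces a null vector to vanish at the end of $e$ in
$\cV_\cB$, and the other rows propagate this zero through $\cV_\cB$. Hence
\eqref{eq:K} and Theorem~\ref{thm:rank} give
\begin{equation}\label{eq:rankK}
\rank K_{\cA+e,\,\cV_\cB}=\beta(e),
\end{equation}
and likewise with the sides exchanged.

(i) Choose a $\beta(e)$-dimensional space of vectors supported on $\cV_\cB$ on
which the block in \eqref{eq:rankK} is injective, and let $x[0],\ldots,x[t-1]$
range over it. The facilities in $\cV_\cA$ measure only zeros, so their outputs
are determined by the $n$ messages that reach them across $e$. Their outputs in
turn determine $x[0],\ldots,x[t-1]$. These messages therefore define a
continuous injection from $\R^{t\beta(e)}$ to $\R^n$, and $n\ge t\beta(e)$ by
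invariance of domain.

(ii) This is the tree quasi-separable construction \cite{GCD}, which we spell
out. For neighbours $v$ and $v'$, let $\cV_{vv'}$ be the set of facilities on
$v$'s side of the link between them. Take the rows of $K$ for the links that
have an end outside $\cV_{vv'}$, restrict them to $\cV_{vv'}$, and let
$\Phi_{vv'}$ be their span. Facility $v$ sends to $v'$ the values at $x[k]$ of a
basis of $\Phi_{vv'}$. By \eqref{eq:rankK} this is the stated number of
messages.

The set $\cV_{vv'}$ is the disjoint union of $\{v\}$ and the sets $\cV_{v''v}$
for the neighbours $v''\ne v'$ of $v$. Each member of $\Phi_{vv'}$ restricts on
$\cV_{v''v}$ to a member of $\Phi_{v''v}$. So $v$ can form its messages to $v'$
once it has heard from its other neighbours, and one sweep towards a root and
one sweep back deliver all the messages. Finally, the row of $K$ for a link at
$v$ restricts to a member of $\Phi_{v''v}$ for every neighbour $v''$, so $v$ can
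evaluate it.

(iii) In a leaf first ordering, the set $\cI$ of links before $e$ contains a
whole side, say $\cA$. Since $\op{N}_{\cA\cB}=\op{0}$, the vector $\psi$ for
$\cA$ is a subvector of that for $\cI$, so $\delta(\cI)\ge\delta(\cA)$ by
Lemma~\ref{lem:pivot}. Moreover both $\cI=\cA$ and $\cI=\cB$ occur in leaf first
orderings.
\end{proof}

\subsection{The role of direction and input penalties}\label{sec:formula}

We now evaluate $\delta(\cA)$. Since $\cG$ is a tree, the facilities have
integer \emph{heights} $h(v)$ such that every link descends by one. Up to sign,
this is the height function of \cite{HL}. The height $h(f)$ of a link is that of
the facility it leaves. Put
\[
w_v=r^{2h(v)}/Q_{vv},\quad \rho_f=r^{-2h(f)}R_{ff},\quad
W=\diag(w_v),\quad \tilde R=\diag(\rho_f),
\]
and let $C=H-T$, $B=C^\top W^{-1}C$ and $D(s)=\diag(s^{h(f)})$. Since
$sH-T=\diag(s^{-h(v)})\,CD(s)$, the symbol of $\op{N}$ is
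\begin{equation}\label{eq:symbol}
N(s)=D(r/s)\big(B+\theta(s)\tilde R\big)D(rs),\qquad\theta(s)=(1-rs)(1-r/s).
\end{equation}
Consequently, for any $\cI\not\ni e$,
\begin{equation}\label{eq:psi}
\psi_f(s)=(rs)^{h(e)-h(f)}\phi_f(\theta(s)),\qquad
\phi(\theta)=\big(B_{\cI\cI}+\theta\tilde R_{\cI\cI}\big)^{-1}B_{\cI e}.
\end{equation}

Call a link \emph{penalised} if $R_{ff}>0$. For $f\in\cA$, let $\pi(f)$ be the
number of penalised links on the path from $e$ to $f$, counting $f$ but not $e$,
and let $\pi(e)=0$.

\begin{theorem}\label{thm:formula}
Let $\cA$ be a side of $e$ with $n$ penalised links. Then
\[
\delta(\cA)=\kappa+\max_{f\in\cA+e}\big(h(f)-h(e)-\pi(f)\big),
\qquad \kappa=\rank\begin{bmatrix}Xc&X^2c&\cdots&X^nc\end{bmatrix},
\]
where $X=B_{\cA\cA}^{-1}\tilde R_{\cA\cA}$ and $c=B_{\cA\cA}^{-1}B_{\cA e}$. We
always have $\min\{1,n\}\le\kappa\le n$. If $\cG$ is a path then $\kappa=n$. On
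any tree, with $Q$, $r$ and the set of penalised links fixed, $\kappa=n$ for all
positive penalties outside the zero set of a non-zero polynomial.
\end{theorem}

\begin{remark}\label{rem:full}
Adjacent links differ in height by at most one, so if every link is penalised
the maximum is zero. On every path, and for almost all penalties on every tree,
we then have
\[
\beta(e)=\min\{|\cV_\cA|,|\cV_\cB|\}.
\]
The smaller side must then send as many numbers as it has measurements, however
small the penalties are. On a line whose links all point the same way, with any
set of penalised links,
\[
\beta(e)=1+\min\{\text{number of penalised links downstream of $e$},\
\text{number of links upstream of $e$}\}.
\]
\end{remark}

\begin{proof}
By Lemma~\ref{lem:pivot} we must count the poles of \eqref{eq:psi} in the disc,
with $\cI=\cA$.

\emph{Poles away from the origin.} We have $\phi(\theta)=(I+\theta X)^{-1}c$,
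and $X$ is similar to a positive semi-definite matrix of rank $n$. So $\phi$ has
a simple pole at $-1/\nu$ for each positive eigenvalue $\nu$ of $X$ in whose
eigenspace $c$ has a non-zero component, and no other poles. The number of such
eigenvalues is $\kappa$. The equation $\theta(s)=-1/\nu$ reads
$s+1/s=(1+r^2+1/\nu)/r$. Its right-hand side exceeds 2, so it has exactly one
root in the disc, and this root is simple. Hence $\psi$ has $\kappa$ non-zero
poles in the disc, all simple.

\emph{The pole at the origin.} Let $v_0$ be the end of $e$ in $\cV_\cA$.
Changing the signs of columns of $C$ only changes the signs of entries of
$\phi$. Keeping $w$ and $\rho$ fixed, we may therefore compute $\phi$ as if $e$
entered $v_0$ and the links in $\cA$ pointed away from $v_0$. Put $j_e=1$,
$j_f=-\phi_f$ on $\cA$, $j_f=0$ on $\cB$, and $\eta=W^{-1}Cj$. For a link $f$
from $v$ to $v'$, the definitions of $\eta$ and $\phi$ give
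\[
w_{v'}\eta_{v'}=j_f-\sum_{f'\text{ leaving }v'}j_{f'}\quad(f\in\cA+e),\qquad
\eta_v-\eta_{v'}=\theta\rho_fj_f\quad(f\in\cA).
\]
These are the equations of a tree of resistors and capacitors, and are solved by
series and parallel reduction. Working inwards from the leaves, define
\begin{equation}\label{eq:Y}
Y_v=w_v+\sum_{f\text{ leaving }v}Y_f,\qquad
\frac1{Y_f}=\theta\rho_f+\frac1{Y_{v'}} .
\end{equation}
Induction gives $j_f=Y_{v'}\eta_{v'}$ for $f\in\cA+e$, and $j_f=Y_f\eta_v$ for
$f\in\cA$. Hence $j_f$ is $Y_f/Y_v$ times the value of $j$ on the link entering
$v$. For $\theta\ge0$ each $Y_v$ lies between $w_v$ and the sum of all the
weights. So as $\theta\to+\infty$, the ratio $Y_f/Y_v$ is of exact order
$1/\theta$ if $f$ is penalised, and of exact order one otherwise. The rational
function $\phi_f$ therefore vanishes to order exactly $\pi(f)$ at infinity.

Since $\theta(s)\sim-r/s$ as $s\to0$, it follows that $\psi_f$ is of exact order
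$s^{h(e)-h(f)+\pi(f)}$ at the origin. This proves the formula for $\delta(\cA)$.
Also, if $f$ is penalised then $\phi_f$ is non-zero and vanishes at infinity, so
it has a pole. Thus $\kappa\ge1$ when $n\ge1$.

\emph{When $\kappa=n$.} Recall that the degree of a rational function is its
number of poles on the Riemann sphere, with multiplicity, and is unchanged by
taking reciprocals. Each $Y_v$ is finite and non-zero at $0$ and $\infty$, and
each $Y_f$ is finite there. By \eqref{eq:Y}, $\deg Y_f=\deg Y_{v'}+1$ if $f$ is
penalised, and $\deg Y_f=\deg Y_{v'}$ otherwise. Furthermore
$\deg Y_v=\sum_f\deg Y_f$, provided that no two summands in \eqref{eq:Y} share a
pole.

On a path there is at most one summand, so $\deg Y_{v_0}=n$. On a general tree,
multiplying all penalties in the branch that starts with $f$ by $\tau>0$
replaces $Y_f(\theta)$ by $Y_f(\tau\theta)$. Working inwards from the leaves, we
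can use such scalings to separate the poles at every facility, which gives one
choice of penalties with $\deg Y_{v_0}=n$. Now $1/Y_{v_0}=\eta_{v_0}$ is an
affine function of $\phi$, so its degree is at most $\kappa$. Hence $\kappa=n$
on a path, and for one choice of penalties on any tree. For that choice some
$n\times n$ minor of $[Xc\ \cdots\ X^nc]$ is non-zero, and this minor is the
required polynomial in the penalties.
\end{proof}

\subsection{Counting terms in the Cholesky factor}\label{sec:terms}

We can now answer the question in the introduction. Define the \emph{depth} of a
link by
\[
d(e)=\min\Big\{\max_{f\in\cA+e}h(f),\ \max_{f\in\cB+e}h(f)\Big\}-h(e).
\]
If the link heights along a path are drawn as a landscape, then $d(e)$ is the
depth of the water that would collect above $e$ after rain.

\begin{theorem}\label{thm:terms}
Let $R=0$. Then $\beta(e)=1+d(e)$. In every leaf first ordering, $\op{L}_{ee}$
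is a finite sum as in \eqref{eq:diag} with at least $\beta(e)$ non-zero terms.
If a leaf link of least height is eliminated at each step, then $\op{L}_{ee}$
has exactly $\beta(e)$ non-zero terms for every link $e$.
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:formula} with $n=0$. Let $\cI$ be the set of
links eliminated before $e$. By \eqref{eq:symbol}, $\op{N}$ couples $z_f[k]$ and
$z_{f'}[k']$ only if $k+h(f)=k'+h(f')$. It is thus a direct sum of finite
matrices, and $\op{S}_\cI$ multiplies the $k$-th element of a sequence by a
number $\sigma_k>0$. Its displacement rank, which is finite, is the number of
$k$ with $\sigma_k\ne\sigma_{k+1}$. Its square root has the form \eqref{eq:diag}
with $\alpha_0=\sqrt{\sigma_0}$ and
$\alpha_k=\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}}$. So $\op{L}_{ee}$ has
$1+\delta(\cI)$ non-zero terms, and this is at least $\beta(e)$ by
Theorem~\ref{thm:comm}(iii).

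Now suppose that a lowest leaf link is always chosen. When a link $f\in\cI$ is
eliminated, the remaining tree contains $e$. It therefore has a leaf link in
$\cA+e$ and one in $\cB+e$, and both are at least as high as $f$. Hence
\begin{equation}\label{eq:greedy}
h(f)\le h(e)+d(e)\quad\text{for all }f\in\cI .
\end{equation}
Since $\phi$ in \eqref{eq:psi} is constant, Lemma~\ref{lem:pivot} gives
$\delta(\cI)\le d(e)$.
\end{proof}

\subsection{Comparison with spectral factorisation}\label{sec:spec}

Following \cite{AP}, a \emph{spectral factor} is an invertible $\op{L}$ with
entries in $\R[\q]$ such that $\op{L}\op{L}^*=\op{N}$. It is \emph{sparsity
preserving} if $\op{L}_{ff'}=\op{0}$ whenever $\op{N}_{ff'}=\op{0}$. We call
$K=K_1^{-1}K_2$ a \emph{nearest neighbour law} if $(K_1)_{ff'}=0$ unless $f$ and
$f'$ share a facility, and $(K_2)_{fv}=0$ unless $v$ is an end of $f$. A
\emph{valley} is a path in $\cG$, with at least four links, of the form
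\[
\bullet\to\bullet\to\ \cdots\ \leftarrow\bullet\leftarrow\bullet,
\]
where any links in the middle may point either way.

\begin{theorem}\label{thm:spec}
If $R=0$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $\beta(e)=1$ for every link $e$.
\item $\cG$ contains no valley.
\item There is a sparsity preserving spectral factor.
\item There is a sparsity preserving spectral factor that is lower triangular in
some ordering of the links.
\item The optimal feedback can be written as a nearest neighbour law.
\end{enumerate}
\end{theorem}

\begin{remark}
The network for which (iv) is shown to fail in \cite[Theorem~3]{AP} is the
shortest valley. The proof of (v)$\implies$(i) below is valid for all $R$. So by
Theorem~\ref{thm:formula}, two penalised links with no common facility are
enough to rule out a nearest neighbour law on any tree.
\end{remark}

\begin{proof}
We start with two observations. If $\op{L}=\sum_kL_k\q^k$ is any spectral factor
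and $L(\lambda)=\sum_kL_k\lambda^k$, then
$\op{L}\op{E}_\lambda=\op{E}_\lambda L(\lambda)$. So $L(\lambda)$ is invertible
and, as in \cite[Lemma~3]{AP},
\begin{equation}\label{eq:K1}
\op{E}_0^*\op{N}^{-1}\op{E}_\lambda=\big(L(\lambda)L_0^\top\big)^{-1}.
\end{equation}
In particular $L_0L_0^\top$ is the same for all spectral factors. Secondly,
order the links by non-decreasing height, and let $\bar L$ be the Cholesky
factor of the matrix $N(1)$. By \eqref{eq:symbol} and $\q\q^*=\op{1}$,
\begin{equation}\label{eq:Lspec}
\op{L}_{ff'}=\bar L_{ff'}\,\q^{h(f)-h(f')}
\end{equation}
defines a lower triangular spectral factor.

(i)$\implies$(ii): In a valley the second link is lower than the first, and the
penultimate link is lower than the last. The lower of these two links is lower
than both end links, and so has positive depth.

$\neg$(i)$\implies\neg$(ii): Suppose that $d(e)>0$, and put $t=h(e)+1$. On each
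side, walk from $e$ towards a higher link and stop at the first link of height
$t$. This gives links $f$ and $f'$ of height $t$, joined by a non-empty path of
lower links. The facilities on that path have height less than $t$. So $f$ and
$f'$ point into the path, and its two end facilities have height $t-1$. A link
of height less than $t$ cannot enter such a facility. Hence the first and last
links of the path also point inwards, and in particular are distinct. Together
with $f$ and $f'$, the path is a valley.

$\neg$(i)$\implies\neg$(iii): Take $f$, $f'$ and $t$ as above. No link shares a
facility with both $f$ and $f'$, so a sparsity preserving spectral factor would
have $(L_0L_0^\top)_{ff'}=0$. We compute this entry from \eqref{eq:Lspec}. There
$L_0$ consists of the diagonal blocks of $\bar L$, one for each height. The
block of $L_0L_0^\top$ for height $t$ is therefore the corresponding block of
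the Schur complement of $N(1)$ after eliminating the lower links.

Now $N(1)$ is the Gram matrix of the columns of $W^{-1/2}CD(r)$. The orthogonal
complement of the columns of height less than $t$ has the orthogonal basis
$W^{1/2}1_\Omega$. Here $\Omega$ runs over the components of the forest formed
by all facilities and the links of height less than $t$, and $1_\Omega$ is the
indicator vector. Writing $C_f$ for column $f$ of $C$, we get
\[
(L_0L_0^\top)_{ff'}=r^{2t}\sum_\Omega
\frac{(1_\Omega^\top C_f)(1_\Omega^\top C_{f'})}{\sum_{v\in\Omega}w_v}.
\]
(For $Q=I$ the same component weights appear in \cite[Corollary~1]{HL}.) Exactly
one component meets both $f$ and $f'$, and it contains one end of each. The
entry is thus non-zero, and (iii) fails.

(i)$\implies$(iv) and (v): Eliminate a lowest leaf link at each step. All depths
are zero, so by \eqref{eq:greedy} the heights are non-decreasing, and
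\eqref{eq:Lspec} applies. When a leaf link is eliminated, it and its remaining
neighbours all meet at one facility, so there is no fill in. Hence each column
of $\op{L}$ is supported on links that meet at one facility. This gives (iv),
and therefore (iii). By \eqref{eq:K} and \eqref{eq:K1}, it also gives (v) with
$K_1=L(r)L_0^\top$ and $K_2=J$.

(v)$\implies$(i): Let $x$ be supported on $\cV_\cB$ and let $u=Kx$. The rows of
$K_1u=K_2x$ indexed by $\cA$ are homogeneous equations in the $|\cA|+1$ entries
of $u_{\cA+e}$. They are independent because $K_1$ is invertible. So the block
in \eqref{eq:rankK} has rank at most one.
\end{proof}

\section{Conclusions}

We have shown that the extra diagonal terms in the Cholesky factors of \cite{AP}
count the messages needed for optimal control. This is an instance of a rank
formula for first order matrices of shift operators, which also gives the exact
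communication cost with arbitrary diagonal input penalties. Without penalties,
nearest neighbour laws and sparsity preserving spectral factors exist precisely
on the trees with no valley. The control results concern exact optimality on
trees with unit delays. Approximately optimal control may need far fewer
messages, as the singular value bounds in \cite{MS} suggest, and we have not
treated cycles or longer delays.

\appendix
\section{An injectivity property of Toeplitz operators}

The proof of Theorem~\ref{thm:rank} ends with the lemma below. It is a form of
the classical fact that a scalar Fredholm Toeplitz operator of non-positive
index is injective (see \cite[Chapter~7]{Do}), and it is the reason for
requiring that the two groups be separated by a single index.

\begin{lemma}\label{lem:toeplitz}
Let $\op{X}\succ0$ be a Toeplitz operator on $\ltwo$. Let $a$ and $b$ be real
monic polynomials with roots in the disc and $\deg b\le\deg a$. If
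$g\perp\cK(a)$ and $\op{X}g\in\cK(b)$, then $g=0$.
\end{lemma}

\begin{proof}
By the Brown--Halmos theorem \cite{BH}, $\op{X}$ has a bounded symbol. The
symbol is bounded below by a positive constant since $\op{X}\succ0$, and is even
since $\op{X}$ is real. It is therefore the squared modulus of an outer function
that has real coefficients and is invertible in $H^\infty$
\cite[Chapter~6]{Do}. That is, $\op{X}=\op{F}^*\op{F}$ for an invertible
$\op{F}$ that commutes with $\q^*$.

Put $g_1=\op{F}g$. From $g\in a(\q^*)\ltwo$ we get $g_1\in a(\q^*)\ltwo$, so
$\hat g_1$ has at least $\deg a$ zeros in the disc, counted with multiplicity.
Also $\op{F}^*b(\q)g_1=b(\q)\op{X}g=0$, so $b(\q)g_1=0$. This recurrence says
that
\[
s^{\deg b}\,b(1/s)\,\hat g_1(s)
\]
is a polynomial of degree less than $\deg b$. It has at least $\deg a\ge\deg b$
zeros, so it vanishes identically. Hence $g_1=0$ and $g=0$.
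\end{proof}

\end{document}
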